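# A detection boundary theorem for arbitrary noise distributions with applications to global tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection boundary for sparse differences between two location vectors is found for noise with an arbitrary joint distribution, observed with a Gaussian measurement error of any fixed size. No moment, mixing or correlation condition is imposed, and the number of blocks can be $e^{o(n)}$. The boundary is the Ingster–Donoho–Jin curve, with each signal measured by the Fisher information of its block given all the other blocks. The upper and lower bounds agree except at levels of measurement error where this information jumps. As an application, a global test is constructed that does not use the noise distribution. Its size tends to zero uniformly over all distributions, and it reaches the information bound whenever the scores can be approximated from a dictionary of $e^{o(n)}$ functions. In particular, one test is optimal for every stationary noise sequence, at all but countably many levels of measurement error.

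## 1. Introduction

Suppose that two groups of subjects are measured at $m$ sites, and that each site gives a block of $d$ numbers. With $\mu_{1i}$ and $\mu_{2i}$ denoting the locations of block $i$ in the two groups, we wish to test

$$H_0:\ \mu_{1i}=\mu_{2i}\ \text{ for every } i\le m \tag{1.1}$$

against differences at a few unknown sites. Liu and Shao (2013) studied this problem with two applications in view.

- *Brain shapes.* A block is the position of a surface point, and neighboring points move together.
- *DNA methylation.* A block collects the measurements on one gene. The data need not be close to normal, and the genes have no ordering along which dependence decays.

They calibrated the maximum of the $m$ Hotelling statistics through a Cramér moderate deviation theorem, assuming $3+\delta$ moments, $\log m=o(n^{1/3})$ and few large correlations. Their test rejects once some block has noncentrality $(2+\epsilon)\log m$. They also noted that higher criticism has optimality properties under independence but can lose control of its size under dependence. The moment conjecture in their paper has since been settled; see Liu, Shao, Shi and Xu (2026) and Jing, Liu, Wang and Zhou (2026). The question behind the global test remains:

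> how small a sparse difference can be detected when the tails and the dependence are both unrestricted, and must the noise distribution be known to detect it?

For independent standard normal noise, let a fraction $m^{-\beta}$ of the sites carry signals of size $\sqrt{2r\log m}$. Ingster (1997) and Donoho and Jin (2004) showed that detection is possible above, and impossible below, the curve

$$r=\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

Cai and Wu (2014) treat general independent mixtures. The closest work under dependence is Hall and Jin (2010). For Gaussian noise with polynomially decaying correlations, they bounded the boundary in terms of the diagonal of the precision matrix, and they found it exactly for Toeplitz matrices. Kotekal and Gao (2023) give rates under equicorrelation. Tests that estimate a structured precision matrix are due to Cai, Liu and Xia (2014) and Chen, Li and Zhong (2014). For non-normal data see Delaigle, Hall and Jin (2011), Zhong, Chen and Xu (2013) and Qiu (2025). Jin, Ke and Wang (2026) bound the size of several tests under arbitrary Gaussian correlation.

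These results on dependent data measure the signal through second moments, which in general do not determine the boundary. The main purpose of this paper is to find the boundary for an arbitrary joint distribution. We shall prove that it is

$$n(\mu_{1i}-\mu_{2i})'\,\mathbf J_i\,(\mu_{1i}-\mu_{2i})=2\rho(\beta)\log m,$$

where $\mathbf J_i$ is the Fisher information for location in the conditional distribution of block $i$ given all other blocks. The only structural assumption is a Gaussian measurement error, which may be arbitrarily small. Without it the statement is false.

As an application, we construct a test that learns the scores from the data. This is a counterpart, for rare and weak signals in $e^{o(n)}$ dependent blocks, of the adaptation theory of Stein (1956), Stone (1975) and Bickel (1982). As in that theory, the two populations are assumed to differ by a shift. As is usual for detection boundaries, the affected sites are random. Liu and Shao (2013) need neither assumption.

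Section 2 states the boundary theorem. Section 3 introduces the test and gives its size and power. Section 4 contains examples, and Section 5 contains the proofs.

## 2. A detection boundary theorem for arbitrary noise distributions

We observe

$$X_k=\mu_1+\varepsilon_k,\quad k\le n_1,\qquad Y_k=\mu_2+\varepsilon_{n_1+k},\quad k\le n_2,$$

where the errors are i.i.d. in $\mathbb R^{md}$. Their distribution, called the noise law, may change with $m$. It absorbs the common location, so $\mu_1=\mu_2=0$ under $H_0$. Put $n=n_1n_2/(n_1+n_2)$.

Let $u_i\in\mathbb R^{md}$ be a nonrandom vector that vanishes outside block $i$. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(m^{-\beta})$ variables, independent of the errors. The alternative is

$$H_1:\quad \mu_1=\frac{w\Delta}{\sqrt n},\qquad \mu_2=\frac{(w-1)\Delta}{\sqrt n},\qquad \Delta=\sum_{i=1}^m\xi_iu_i. \tag{2.1}$$

Thus $\sqrt n(\mu_1-\mu_2)=\Delta$, and $w\in[0,1]$ describes how the groups share the shift. The value $w_0=n_2/(n_1+n_2)$ leaves the pooled location unchanged. We use the following condition.

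**(C1)** The numbers $d$, $C_0$ and $\beta\in(1/2,1)$ are fixed, $m\to\infty$, $\log m=o(n)$ and $\max_i\|u_i\|^2\le C_0\log m$.

Let $F$ be any probability measure on $\mathbb R^{md}$. For $\sigma>0$, let $F_\sigma$ be the law of $W=\varepsilon+\sigma\zeta$, where $\varepsilon\sim F$ and $\zeta\sim N(0,\mathbf I)$ are independent, and let $f_\sigma$ be its density. The score and the Fisher information in direction $u$ are

$$s_\sigma(W)=-\nabla\log f_\sigma(W)=\sigma^{-1}\mathsf E(\zeta\mid W),\qquad I_\sigma(u)=\mathsf E\{u's_\sigma(W)\}^2. \tag{2.2}$$

The information is at most $\|u\|^2/\sigma^2$ and is nonincreasing in $\sigma$. Since $u_i$ moves only block $i$, the number $I_\sigma(u_i)$ is the information in the conditional law of that block given the rest.

**Theorem 2.1.** *Assume (C1). Fix $\sigma>0$, and let the noise law be $F_\sigma$, where $F=F^{(m)}$ is any sequence of distributions. Tests may depend on $F$ and $\sigma$.*

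*(i) Suppose that $\max_i I_\tau(u_i)\le 2r\log m$ for some fixed $0<\tau<\sigma$ and $r<\rho(\beta)$. Then, for $w=w_0$, the total variation distance between the laws of the data under $H_0$ and $H_1$ tends to zero. Hence the sum of the two error probabilities of any test tends to one.*

*(ii) Suppose that $I_\sigma(u_i)\ge 2r\log m$ for at least $m/\log m$ indices $i$ and some fixed $r>\rho(\beta)$. Then there is a test whose two error probabilities tend to zero for every $w$.*

The theorem allows infinite means, latent factors, repeated blocks, long memory and nonlinear dependence. No balance between $n_1$ and $n_2$ is needed.

**Remark 2.1.** If $I_\sigma(u_i)/(2\log m)\to r(\sigma)$ uniformly in $i$ for each $\sigma$, then $r(\cdot)$ is monotone. The theorem gives the exact boundary $r(\sigma)=\rho(\beta)$ at every continuity point. We do not determine the boundary at the at most countably many jumps.

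There is no such gap for log-concave $F$. Indeed, the heat equation and integration by parts give

$$\frac{dI_\sigma(u)}{d\sigma^2}=-\mathsf E\|\nabla s_\sigma(W)u\|^2,\qquad I_\sigma(u)=\mathsf E\,u'\nabla s_\sigma(W)u.$$

Log-concavity gives $0\preceq\nabla s_\sigma\preceq\sigma^{-2}\mathbf I$, and hence $I_\tau\le(\sigma/\tau)^2I_\sigma$ for $\tau<\sigma$. In particular, for normal noise with any covariance matrix $\Sigma\succeq c\mathbf I$, the boundary is $u_i'\Sigma^{-1}u_i=2\rho(\beta)\log m$. This requires no decay of correlations.

**Remark 2.2.** The measurement error cannot be omitted from (i). Take $d=1$ and normal noise with covariance $\mathbf I-(1-m^{-\beta})\mathbf 1\mathbf 1'/m$. The diagonal of the precision matrix tends to one. Yet the sum of the coordinates has variance only $m^{1-\beta}$, so it detects positive signals of size $\sqrt{2r\log m}$ for every $r>0$.

## 3. Global testing

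In this section the noise law $F$ is arbitrary and unknown, and it need not contain a Gaussian component. Fix $\sigma>0$ and a finite nonempty dictionary $\mathcal D=\mathcal D^{(m)}$ of measurable functions $h:\mathbb R^{md}\to[-1,1]$. We assume

**(C2)** $\log|\mathcal D|=o(n)$.

Put

$$L=\log m,\qquad \omega=\frac{n}{\log(m|\mathcal D|)},\qquad n_0=\lceil n\omega^{-1/2}\rceil,\qquad \epsilon=\frac1{\log\log\min(\omega,L)},\qquad \eta=\epsilon^6 .$$

The test has three steps.

*Step 1. Add noise.* To each observation add $\sigma(\zeta+\tilde\zeta)/\sqrt2$, with new independent standard normal vectors $\zeta,\tilde\zeta$. Call the result $W$, and record $y=\sqrt2\,\zeta/\sigma$. Under $H_0$ we have $W\sim F_\sigma$ and $\mathsf E(y\mid W)=s_\sigma(W)$. Reserve $n_0$ observations of the first group for training. Write $\widehat{\mathsf{Cov}}$ and $\widehat{\mathsf{Var}}$ for their empirical covariance and variance, with divisor $n_0$.

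*Step 2. Predict the added noise.* For each block $i$, take an $\eta$-net of the unit vectors supported on that block, with at most $(3/\eta)^d$ points. For each pair $\alpha=(i,e)$ with $e$ in this net, start from $\phi=0$ and $\Lambda=1$, and repeat the following.

- Choose $h\in\mathcal D$ to maximize $|\lambda|$, where $\lambda=\widehat{\mathsf{Cov}}(e'y-\phi(W),h(W))$.
- If $|\lambda|\Lambda\le\eta$, stop. Otherwise replace $\phi$ by $\phi+\lambda h$ and $\Lambda$ by $\Lambda+|\lambda|$.

The iteration always stops; see Section 5.3. Denote its output by $\phi_\alpha,\Lambda_\alpha$. Let $\mathcal A$ be the set of $\alpha$ with $\widehat{\mathsf{Var}}\,\phi_\alpha\ge\epsilon$, and put $\psi_\alpha=\phi_\alpha/(\widehat{\mathsf{Var}}\,\phi_\alpha)^{1/2}$ for $\alpha\in\mathcal A$.

*Step 3. Combine the statistics.* Let $T_\alpha$ be $\sqrt n$ times the difference between the averages of $\psi_\alpha(W)$ over the rest of the first group and over the second group. Let $H_j$ be the Hermite polynomials, orthonormal for $N(0,1)$. Define

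$$Q=\frac1m\sum_{j=k_0}^{k_1}\Big(\sum_{\alpha\in\mathcal A}H_j(T_\alpha)\Big)^2,\qquad k_0=\Big\lceil\frac{L}{\log(1/\epsilon)}\Big\rceil,\qquad k_1=\Big\lfloor\frac L\epsilon\Big\rfloor,$$

$$\Phi_{\sigma,\mathcal D}=\mathbf 1\Big\{Q>m^\epsilon\ \text{ or }\ \max_{\alpha\in\mathcal A}|T_\alpha|>2\sqrt L\Big\}. \tag{3.1}$$

We reject $H_0$ when $\Phi_{\sigma,\mathcal D}=1$.

**Remark 3.1.** Estimating a score by predicting added noise is denoising score matching [Vincent (2011)]. Smoothed Fisher information is used for location estimation by Gupta, Lee, Price and Valiant (2022). The product $|\lambda|\Lambda$ comes from Jones's (1987) convergence proof for projection pursuit. Here it makes all but $m^{1+o(1)}$ pairs of the $T_\alpha$ nearly uncorrelated, whatever $F$ is.

The statistic $Q$ is Neyman's (1937) smooth statistic with its low degrees removed. That weak correlation distorts mainly the low Hermite components of a histogram is familiar from Efron (2007). We show that above degree $k_0$ both the remaining correlation and the non-normality are negligible, while the signal is not.

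### 3.1. The size of $\Phi_{\sigma,\mathcal D}$

**Theorem 3.1.** *Under (C1) and (C2),*

$$\sup_F\mathsf P_{H_0}(\Phi_{\sigma,\mathcal D}=1)\to0,$$

*where the supremum is over all distributions on $\mathbb R^{md}$.*

### 3.2. Power results

Let $\mathcal D_K$ be the set of functions $\sum_{h\in\mathcal D}c_hh$ with $\sum|c_h|\le K$. For $u\ne0$ and $v=u/\|u\|$, define

$$J_K(u)=I_\sigma(u)-\|u\|^2\inf_{g\in\mathcal D_K}\mathsf{Var}\{v's_\sigma(W)-g(W)\},\qquad W\sim F_\sigma, \tag{3.2}$$

and put $J_K(0)=0$. This is the Fisher information less the error of approximating the score from the dictionary.

**Theorem 3.2.** *Assume (C1) and (C2). Suppose that $J_K(u_i)\ge2r\log m$ for at least $m/\log m$ indices $i$, where $K$ and $r>\rho(\beta)$ are fixed. Then, for every $w$,*

$$\mathsf P_{H_1}(\Phi_{\sigma,\mathcal D}=1)\to1.$$

The test does not use $F,\beta,r,K,w$ or the $u_i$. If the approximation error in (3.2) tends to zero as $K\to\infty$, uniformly in $i$ and $m$, it succeeds under the same condition as the test of Theorem 2.1(ii), which knows the noise law.

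One dictionary captures all dependence within bounded groups of blocks. Put $\kappa=\lfloor(n/L)^{1/3}\rfloor$. Let $\mathcal D^*$ consist of the indicators $\mathbf 1\{x_A\in D\}$, where $A$ is any set of at most $\kappa$ coordinates and $D\subset[-\kappa,\kappa]^{A}$ is a dyadic cube of side $2^{-j}$, $0\le j\le\kappa$. Then $\log|\mathcal D^*|=O(\kappa L+\kappa^2)=o(n)$. Define

$$\Phi^*=\max_{1\le j\le j_m}\Phi_{1/j,\mathcal D^*}.$$

By Theorem 3.1, we can and do let $j_m\to\infty$ so slowly that the size of $\Phi^*$ tends to zero uniformly in $F$.

For a set $B$ of blocks, let $I_{\sigma,B}(u)=\sigma^{-2}\mathsf E\{\mathsf E(u'\zeta\mid W_B)\}^2$, with $W=\varepsilon+\sigma\zeta$ as in (2.2). This is the Fisher information in those blocks.

**Theorem 3.3.** *Assume (C1), and suppose that the one-dimensional marginals of the laws $F^{(m)}$ form a tight family. Suppose that, for some fixed $\sigma>0$, $k$ and $r>\rho(\beta)$,*

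$$\max_{|B|\le k}I_{\sigma,B}(u_i)\ge2r\log m$$

*for at least $m/\log m$ indices $i$. Then $\mathsf P_{H_1}(\Phi^*=1)\to1$ for every $w$.*

**Remark 3.2.** If $F$ has covariance $\Sigma$, the Cramér–Rao inequality gives $I_{\sigma,B}(u)\ge u_B'(\Sigma_{BB}+\sigma^2\mathbf I)^{-1}u_B$. Suppose that the second moments are bounded and that the diagonal blocks of $\Sigma$ are uniformly positive definite. Then $\Phi^*$ succeeds once the Hotelling noncentralities exceed $2r\log m$ with $r>\rho(\beta)$, under any dependence between blocks.

The results are asymptotic. The tuning constants converge very slowly, and $|\mathcal D^*|$ is not polynomial in $m$. We make no claim about small samples or computational efficiency.

## 4. Examples

### 4.1. Stationary noise

Let $(\varepsilon^j)_{j\in\mathbb Z}$ be any strictly stationary sequence in $\mathbb R^d$, and let $F$ be the law of $(\varepsilon^1,\dots,\varepsilon^m)$. Fix $v\in\mathbb R^d$, and let $u_i$ equal $\sqrt{2\log m}\,v$ on block $i$. With independent standard normal vectors $\zeta^j$, put

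$$\mathcal I(\sigma)=\sigma^{-2}\,\mathsf E\big\{\mathsf E(v'\zeta^0\mid\varepsilon^j+\sigma\zeta^j,\ j\in\mathbb Z)\big\}^2 .$$

**Theorem 4.1.** *Assume (C1), let $w=w_0$, and let the noise law be $F_\sigma$. The following holds for all but countably many $\sigma>0$. If $\mathcal I(\sigma)<\rho(\beta)$, the sum of the error probabilities of every test tends to one, even if the noise law is known. If $\mathcal I(\sigma)>\rho(\beta)$, both error probabilities of $\Phi^*$ tend to zero.*

The sequence need not be ergodic or have a mean, and $\Phi^*$ need not know the order of the sites. For a scalar Gaussian sequence with spectral density $f$, normalized so that white noise has $f=1$, Kolmogorov's interpolation formula gives

$$\mathcal I(\sigma)=\frac{v^2}{2\pi}\int_{-\pi}^{\pi}\frac{dx}{f(x)+\sigma^2}.$$

This is the constant of Hall and Jin (2010), now without any smoothness of $f$.

### 4.2. Dependence that covariances do not show

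Let $d=1$, and let $F$ consist of independent pairs $(N,\pm N)$, where $N$ is standard normal and the sign is independent and fair. Then $F_\sigma$ has normal marginals and covariance $(1+\sigma^2)\mathbf I$. The noncentrality based on second moments is therefore $\|u_i\|^2/(1+\sigma^2)$.

As $\sigma\to0$, an observed pair reveals the diagonal near which it lies, and hence the component of $\zeta$ perpendicular to that diagonal. So $I_\sigma(u_i)\ge(1/2-o(1))\|u_i\|^2/\sigma^2$. The true boundary, which $\Phi^*$ attains, can thus lie below the second-moment boundary by an arbitrarily large factor.

### 4.3. Information that cannot be learned

Some restriction on the scores, such as the one in (3.2), is necessary for adaptation. Let $d=1$ and $N=(n_1+n_2)^3$, with $\log N=o(m)$. Let $F$ be uniform on $N$ points drawn independently from $N(0,\mathbf I)$.

If the points are known, the nearest-point rule recovers $\varepsilon$ from $\varepsilon+\sigma\zeta$ with probability tending to one. Hence $I_\sigma(u_i)\sim\|u_i\|^2/\sigma^2$ for most $i$ and most draws. On the other hand, no point is sampled twice, except with probability at most $(n_1+n_2)^2/N\to0$. Averaged over the draw, the errors are therefore indistinguishable from i.i.d. $N(0,(1+\sigma^2)\mathbf I)$ errors, whose information is $\|u_i\|^2/(1+\sigma^2)$. Thus no single test attains the boundary of Theorem 2.1 for all $F$.

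## 5. Proof of main results

Constants $C,c$ may depend on the fixed parameters, but not on $m$ or $F$. All statements are for large $m$. Index the observations by $l\le n_1+n_2$. Under $H_1$, observation $l$ is shifted by $t_l\Delta$, where $t_l$ equals $t^{(1)}=w/\sqrt n$ in the first group and $t^{(2)}=(w-1)/\sqrt n$ in the second. Note that $|t_l|\le n^{-1/2}$, and that $\sum_lt_l^2=1$ when $w=w_0$.

### 5.1. Proof of Theorem 2.1(i)

The likelihood ratio has no product structure. We reveal the data in small batches, each with a little side information, and show that the posterior of $\xi$ stays close to a product measure. The side information is a random pinning, an idea of Montanari (2008) and Raghavendra and Tan (2012). What we need from it is a bound on the whole posterior that is quadratic, in relative entropy, in the prior probabilities.

For $p\in[0,1]^m$, write $\mathrm{Ber}(p)$ for the product of the Bernoulli$(p_i)$ laws.

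**Proposition 5.1.** *Under $\mathsf P$, let $Z_1,\dots,Z_m$ be independent, let $O$ be any further random vector, and let $\ell_i=\ell_i(Z_i)\ge0$ have mean one. Fix $\Gamma\ge2$ and $0<\theta\le1/2$. Independently of $(Z,O)$, draw $\vartheta$ uniformly from $[0,\theta]$, and then a set $R$ that contains each index independently with probability $\vartheta$. Put*

$$\bar O=(O,\vartheta,R,Z_R),\qquad \bar\ell_i=\mathsf E(\ell_i\wedge\Gamma\mid\bar O).$$

*For $p\in[0,1]^m$, define two laws of $(\xi,\bar O)$.*

- *Under $M$, $\xi\sim\mathrm{Ber}(p)$, and given $\xi$ the other variables have density $\prod_i\ell_i^{\xi_i}$ with respect to $\mathsf P$.*
- *Under $M'$, $\bar O$ has its $\mathsf P$-law, and given $\bar O$, $\xi\sim\mathrm{Ber}((p_i\bar\ell_i\wedge1)_i)$.*

*Then*

$$\mathrm{TV}(M,M')\le\Big\{\sum_i\mathsf E(\ell_i-\Gamma)_+\Big\}^{1/2}+2\Gamma^2\theta^{-1/2}\|p\|_2. \tag{5.1}$$

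The proposition is proved in the next subsection. We first deduce the theorem.

Write observation $l$ as $V_l+G_l$, where, given $\xi$, the vectors $V_l\sim F_\tau$ and $G_l\sim N(t_l\Delta,(\sigma^2-\tau^2)\mathbf I)$ are independent. Since $t_l^2\le1/(2L)$, the observations can be divided into $N\le2L+1$ batches, each with $\sum t_l^2\le1/L$.

For batch $b$, let $O_b$ be its observations. Let $Z_{bi}$ collect block $i$ of its vectors $G_l$, and let $\ell_{bi}$ be the likelihood ratio of $Z_{bi}$ for $\xi_i=1$ against $\xi_i=0$. Let $\mathsf P$ be the null law. Define $\bar O_b$ and $\bar\ell_{bi}$ as in Proposition 5.1, independently for different batches, with

$$\theta=1/L,\qquad \Gamma=\exp(L^{2/3}).$$

Under $\mathsf P$, $\log\ell_{bi}$ is normal with variance at most $C_0/(\sigma^2-\tau^2)$. Hence $\mathsf E\ell_{bi}^2\le C$ and $\mathsf E(\ell_{bi}-\Gamma)_+\le m^{-3}$.

Set $p_i^{(0)}=m^{-\beta}$ and $p_i^{(b)}=p_i^{(b-1)}\bar\ell_{bi}\wedge1$. Define a law $M_b$ for $(\xi,\bar O_1,\dots,\bar O_N)$ as follows. Draw the first $b$ batches from $\mathsf P$, then draw $\xi\sim\mathrm{Ber}(p^{(b)})$, and then draw the remaining batches given $\xi$ as under $H_1$. The data follow $H_1$ under $M_0$ and follow $H_0$ under $M_N$.

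Conditionally on the first $b-1$ batches, $M_{b-1}$ and $M_b$ give $(\xi,\bar O_b)$ the laws $M$ and $M'$ of Proposition 5.1. They use the same kernel for the later batches. Therefore

$$\mathrm{TV}(M_0,M_N)\le\frac Nm+m^{o(1)}\max_b\mathsf E\|p^{(b)}\|_2. \tag{5.2}$$

It remains to bound a moment of $\bar\ell_{bi}$. Fix $1<q\le2$. Index $i$ is pinned with probability at most $\theta$, and this case contributes at most $C\theta$ to $\mathsf E\bar\ell_{bi}^q$. When $i$ is not pinned, Jensen's inequality lets us reveal all $Z_{bj}$ with $j\ne i$. The variable $\mathsf E(\ell_{bi}\mid O_b,(Z_{bj})_{j\ne i})$ is the likelihood ratio of $(O_b,(Z_{bj})_{j\ne i})$ for $\Delta=u_i$ against $\Delta=0$.

Since $u_i$ vanishes outside block $i$, the law of these variables is unchanged if the shift is moved from $G_l$ to $V_l$. A second use of Jensen's inequality gives

$$\mathsf E\bar\ell_{bi}^{\,q}\le(1+C\theta)\prod_{l\in\text{batch }b}\mathsf E\lambda_{li}^q,\qquad \lambda_{li}=\frac{f_\tau(V_l-t_lu_i)}{f_\tau(V_l)}. \tag{5.3}$$

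Put $\delta=t_lu_i$, so that $\|\delta\|=o(1)$, and write $V_l=\varepsilon+\tau\zeta$. Then

$$\lambda_{li}=\mathsf E\big[\exp\{\delta'\zeta/\tau-\|\delta\|^2/(2\tau^2)\}\mid V_l\big].$$

Conditional expectation contracts $L^2$ and $L^3$. Thus, by (2.2),

$$\mathsf E(\lambda_{li}-1)^2=I_\tau(\delta)+O(\|\delta\|^3),\qquad \mathsf E|\lambda_{li}-1|^3=O(\|\delta\|^3).$$

Using $(1+x)^q\le1+qx+q(q-1)x^2/2+C|x|^3$ for $x\ge-1$, we obtain

$$\prod_l\mathsf E\lambda_{li}^q\le\exp\Big\{\frac{q(q-1)}2I_\tau(u_i)+\frac{CL^{3/2}}{\sqrt n}\Big\}\le m^{q(q-1)r+o(1)}.$$

Each factor is at least one, the batches are independent under $\mathsf P$, and $(1+C\theta)^N\le C$. Since $\|p\|_2\le\|p\|_q$, it follows that

$$\big(\mathsf E\|p^{(b)}\|_2\big)^q\le\sum_i\mathsf E\big(p_i^{(b)}\big)^q\le m^{1-q\beta+q(q-1)r+o(1)}.$$

Take $q=2$ if $\beta\le3/4$, and $q=(1-\sqrt{1-\beta})^{-1}$ otherwise. In both cases $1-q\beta+q(q-1)\rho(\beta)=0$. The exponent is therefore negative for $r<\rho(\beta)$, and (5.2) tends to zero. ∎

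### 5.2. Proof of Proposition 5.1

We may assume that $\Gamma p_i\le1/2$ for all $i$, since otherwise the bound exceeds one. Put $\tilde\ell_i=\ell_i\wedge\Gamma$. Introduce a third law $\tilde M$, under which $(Z,O,\vartheta,R)$ has its $\mathsf P$-law and, given these variables, $\xi\sim\mathrm{Ber}((p_i\tilde\ell_i)_i)$.

Under both $M$ and $\tilde M$ the pairs $(\xi_i,Z_i)$ are independent, and the other variables are generated from $Z$ by the same kernel. The squared Hellinger distance between the two laws of $(\xi_i,Z_i)$ is

$$p_i\,\mathsf E\Big(\sqrt{\ell_i}-\sqrt{\tilde\ell_i}\Big)^2+\mathsf E\Big(\sqrt{1-p_i}-\sqrt{1-p_i\tilde\ell_i}\Big)^2\le\mathsf E(\ell_i-\Gamma)_++\Gamma^2p_i^2.$$

Squared Hellinger distance is subadditive over products, so

$$\mathrm{TV}(M,\tilde M)\le\Big\{\sum_i\mathsf E(\ell_i-\Gamma)_+\Big\}^{1/2}+\Gamma\|p\|_2. \tag{5.4}$$

Now work under $\tilde M$, and let $\mathrm{Ent}$ denote Shannon entropy. Relabel so that $p_1\le\dots\le p_m$. The conditional probability that $\xi_i=1$ given $\bar O$ is $p_i\bar\ell_i$. Hence, as laws of $(\xi,\bar O)$,

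$$\mathrm{KL}(\tilde M\,\|\,M')=\sum_i\big\{\mathrm{Ent}(\xi_i\mid\bar O)-\mathrm{Ent}(\xi_i\mid\bar O,\xi_1,\dots,\xi_{i-1})\big\}. \tag{5.5}$$

Fix $i$ with $p_i>0$. For $x\in[0,1]$, let

$$\mathcal E_i(x)=\mathrm{Ent}(\xi_i\mid O,R_x,Z_{R_x}),$$

where $R_x$ is an independent random set containing each index independently with probability $x$. This function is nonincreasing. Its total decrease is at most the mutual information of $\xi_i$ and $Z_i$, so

$$\mathcal E_i(0)-\mathcal E_i(1)\le\mathsf E\,\mathrm{KL}\big(\mathrm{Ber}(p_i\tilde\ell_i)\,\|\,\mathrm{Ber}(p_i)\big)\le\frac{p_i\,\mathsf E(\tilde\ell_i-1)^2}{1-p_i}\le2\Gamma^2p_i.$$

The earlier indicators can be simulated from a few additional pins. Take an independent set $R'$ with inclusion probability $\Gamma p_i$ and independent uniform variables $\upsilon_j$. Since $p_j\le p_i$ for $j<i$, we may realize

$$\xi_j=\mathbf 1\big\{j\in R',\ \upsilon_j\le p_j\tilde\ell_j/(\Gamma p_i)\big\},\qquad j<i.$$

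Given $\vartheta=x$, the set $R\cup R'$ has inclusion probability at most $x+\Gamma p_i$. Revealing $R'$, $Z_{R'}$ and the $\upsilon_j$ can only lower the conditional entropy of $\xi_i$. The $i$th term of (5.5) is therefore at most

$$\frac1\theta\int_0^\theta\{\mathcal E_i(x)-\mathcal E_i(x+\Gamma p_i)\}\,dx\le\frac{\Gamma p_i}\theta\{\mathcal E_i(0)-\mathcal E_i(1)\}\le\frac{2\Gamma^3p_i^2}\theta.$$

Pinsker's inequality gives $\mathrm{TV}(\tilde M,M')\le\Gamma^{3/2}\theta^{-1/2}\|p\|_2$. Together with (5.4), this proves (5.1). ∎

### 5.3. Proof of Theorems 3.1 and 3.2

Step 3 of the test is handled by the following proposition, proved in Section 5.4.

**Proposition 5.2.** *Let $T_\alpha=b_\alpha+\sum_lU_{l\alpha}$ for $\alpha\in\mathcal A$, where $|\mathcal A|\le mL$, the $b_\alpha$ are constants, and the vectors $(U_{l\alpha})_\alpha$ are independent and centered. Suppose that*

$$|U_{l\alpha}|\le\epsilon^7L^{-1/2},\qquad \sum_l\max_\alpha\mathsf EU_{l\alpha}^2\le2,\qquad |\mathsf{Var}\,T_\alpha-1|\le4\epsilon^5.$$

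*Suppose also that at most $mL$ ordered pairs, including the diagonal ones, are called linked, and that $|\mathsf{Cov}(T_\alpha,T_{\alpha'})|\le4\epsilon^5$ for all other pairs.*

*(a) If all $b_\alpha=0$, the rule (3.1) rejects with probability tending to zero, uniformly over such arrays.*

*(b) Suppose that $|b_\alpha|>1$ for at most $m^{1/2}$ indices. Suppose that $b_\alpha\ge\sqrt{2rL}$ on a set $\mathcal B$ of at least $m^{1-\beta}/L^2$ pairwise unlinked indices, where $r>\rho(\beta)$ is fixed. Then (3.1) rejects with probability tending to one.*

The learned functions may depend on every block. We therefore need to know that a random sparse shift rarely affects a given function.

**Lemma 5.1.** *Let the $\xi_i$ be independent with $p_i=\mathsf P(\xi_i=1)\le m^{-1/2-c}$, where $c>0$ is fixed, and let $|t|\le n^{-1/2}$. For measurable $f$ with $|f|\le1$, put $g(x)=\mathsf Ef(W+x)$, where $W\sim F_\sigma$. Then*

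$$\mathsf P\big(\sqrt n\,|g(t\Delta)-g(0)|>m^{-c/4}\big)\le CLm^{-1/2-c/2}.$$

*Proof.* Write $W=\varepsilon+\sigma\zeta$ and $\ell_i=\exp\{tu_i'\zeta/\sigma-t^2\|u_i\|^2/(2\sigma^2)\}$. The variables $\ell_i-1$ are independent and centered, with variances at most $CL/n$. Since $\mathsf Eg(t\Delta)=\mathsf E[f(W)\prod_i\{1+p_i(\ell_i-1)\}]$, the Cauchy–Schwarz inequality gives

$$|\mathsf Eg(t\Delta)-g(0)|^2\le\prod_i(1+Cp_i^2L/n)-1\le Cm^{-2c}L/n.$$

Also $g(x+tu_i)-g(x)=\mathsf E\{f(W+x)(\ell_i-1)\}$. By Bessel's inequality, $\sum_i\{g(x+tu_i)-g(x)\}^2\le CL/n$ for every $x$. The Efron–Stein inequality yields

$$\mathsf{Var}\,g(t\Delta)\le\sum_ip_i\,\mathsf E\big[(1-\xi_i)\{g(t\Delta+tu_i)-g(t\Delta)\}^2\big]\le Cm^{-1/2-c}L/n.$$

Now apply Chebyshev's inequality. ∎

*The learned functions.* In the rest of this subsection, covariances of functions of $(W,y)$ refer to a new null observation unless stated otherwise. Put $A=\exp\{3/(\sigma^2\eta)\}$. By the choice of $\epsilon$, every fixed power of $A/\eta$ is $\min(\omega,L)^{o(1)}$.

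Each update in Step 2 decreases $\widehat{\mathsf{Var}}(e'y-\phi)$ by at least

$$\lambda^2>\eta|\lambda|/\Lambda\ge\eta\log\{(\Lambda+|\lambda|)/\Lambda\}.$$

Thus $\eta\log\Lambda\le\widehat{\mathsf{Var}}(e'y)$ throughout. Each decrease exceeds $(\eta/\Lambda)^2$, so the iteration stops.

Let $\mathcal G$ be the event that all training covariances among the $h(W)$, $h\in\mathcal D$, and the coordinates of $y$ are within $C\omega^{-1/4}$ of their null values. Bernstein's inequality and a union bound give $\mathsf P_{H_0}(\mathcal G)\ge1-C/m$ for every $F$. We argue on $\mathcal G$ from now on.

Then $\|\phi_\alpha\|_\infty\le\Lambda_\alpha\le A$ and $\phi_\alpha\in\mathcal D_{\Lambda_\alpha}$. Write $e_\alpha$ for the direction of $\alpha$. The stopping rule gives, for every $a>0$,

$$|\mathsf{Cov}(e_\alpha'y-\phi_\alpha,\,g)|\le2\eta a/\Lambda_\alpha\qquad\text{for }g\in\mathcal D_a. \tag{5.6}$$

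Call $\alpha,\alpha'$ linked if they are equal, or if $|\mathsf{Cov}(e_\alpha'y,\phi_{\alpha'})|>\eta$, or if the same holds with $\alpha$ and $\alpha'$ interchanged. The coordinates of $y$ are orthogonal, so Bessel's inequality gives

$$\sum_j\mathsf{Cov}(y_j,\phi_{\alpha'})^2\le CA^2.$$

There are therefore at most $CmA^2\eta^{-2}(3/\eta)^{2d}\le mL$ linked pairs.

For an unlinked pair, choose the labels so that $\Lambda_{\alpha'}\le\Lambda_\alpha$, and take $g=\phi_{\alpha'}$ in (5.6). This gives $|\mathsf{Cov}(\phi_\alpha,\phi_{\alpha'})|\le3\eta$. Hence, on $\mathcal A$,

$$\|\psi_\alpha\|_\infty\le\frac A{\sqrt\epsilon},\qquad \mathsf{Var}\,\psi_\alpha=1+o(\epsilon^5),\qquad |\mathsf{Cov}(\psi_\alpha,\psi_{\alpha'})|\le3\epsilon^5\ \text{ if unlinked}. \tag{5.7}$$

The centered summands of $T_\alpha$ are bounded by $CA/\sqrt{\epsilon n}$. Moreover $n\ge\omega L$ and $n\{(n_1-n_0)^{-1}+n_2^{-1}\}=1+O(\omega^{-1/2})$. Under $H_0$, Proposition 5.2(a) thus applies conditionally on the training sample. This proves Theorem 3.1.

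*The response to one signal.* Call block $i$ strong if $J_K(u_i)\ge2rL$. For such a block put $v=u_i/\|u_i\|$, and let $\alpha(i)=(i,e)$, where $e$ is a net point within $\eta$ of $v$. Since $\mathsf E(y\mid W)=s_\sigma(W)$,

$$J_K(v)=\sup_{g\in\mathcal D_K}\{2\mathsf{Cov}(v'y,g)-\mathsf{Var}\,g\}\ge2r/C_0.$$

Write $\phi=\phi_{\alpha(i)}$. By (5.6), the expression in braces is at most

$$2\mathsf{Cov}(\phi,g)-\mathsf{Var}\,g+C\eta\le\mathsf{Var}\,\phi+C\eta.$$

So $\mathsf{Var}\,\phi\ge J_K(v)-C\eta$, and in particular $\alpha(i)\in\mathcal A$. Taking $g=\phi$ in (5.6) then gives $\mathsf{Cov}(v'y,\phi)\ge(1-o(1))\mathsf{Var}\,\phi$.

Put $g_\alpha(x)=\mathsf E\psi_\alpha(W+x)$. Then $\nabla g_\alpha(0)=\mathsf{Cov}(y,\psi_\alpha)$. Uniformly over strong blocks, we obtain

$$u_i'\nabla g_{\alpha(i)}(0)\ge(1-o(1))\sqrt{2rL}. \tag{5.8}$$

*Training under the alternative.* Under $H_1$, a training observation is

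$$\varepsilon_l+\sigma\zeta_l/\sqrt2+G_l,\qquad G_l=t^{(1)}\Delta+\sigma\tilde\zeta_l/\sqrt2.$$

Let $\mathcal T=(\varepsilon_l,\zeta_l,G_l)_{l\le n_0}$, which determines the output of Step 2. Let $\ell_i$ be the likelihood ratio of block $i$ of the $G_l$. Under $H_0$, $\log\ell_i$ is normal with variance $\nu_i\le Cn_0L/n=o(L)$ and mean $-\nu_i/2$. The chi-squared divergence between the laws of $\mathcal T$ under $H_1$ and $H_0$ is

$$\prod_i\{1+m^{-2\beta}(e^{\nu_i}-1)\}-1\to0. \tag{5.9}$$

Consequently, $\mathcal G$ holds and $\max_i|\log\ell_i|=o(L)$ with probability tending to one under $H_1$, as they do under $H_0$. Given $\mathcal T$, the $\xi_i$ are independent, and on this event

$$\mathsf P(\xi_i=1\mid\mathcal T)=\frac{m^{-\beta}\ell_i}{1-m^{-\beta}+m^{-\beta}\ell_i}\le m^{-1/2-c},\qquad c=\frac{2\beta-1}4. \tag{5.10}$$

The shift also changes covariances very little. For $t=t^{(1)}$ or $t^{(2)}$, consider an auxiliary sample of size $n_0$ from $F_\sigma$ shifted by $t\Delta$. With probability tending to one, its empirical covariances among dictionary functions are within $C\omega^{-1/4}$ of their true values given $\xi$. By the calculation (5.9), they are also within $C\omega^{-1/4}$ of the null values. So these two sets of values differ by at most $2C\omega^{-1/4}$, with probability tending to one.

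It follows that the variance and covariance bounds in (5.7) hold in both groups, up to $o(\epsilon^5)$. Given $(\mathcal T,\xi)$, the general hypotheses of Proposition 5.2 are then satisfied with

$$b_\alpha=\sqrt n\,\{g_\alpha(t^{(1)}\Delta)-g_\alpha(t^{(2)}\Delta)\}.$$

*The means under the alternative.* Condition on a value of $\mathcal T$ for which $\mathcal G$ and (5.10) hold. By Lemma 5.1, the expected number of $\alpha$ with $|b_\alpha|>1$ is at most $CL^2m^{1/2-c/2}$. So there are at most $m^{1/2}$ such indices, with probability tending to one.

For a strong block $i$, apply Lemma 5.1 to $\psi_{\alpha(i)}(\cdot+tu_i)$, divided by its supremum norm, and to the shift $\Delta-\xi_iu_i$. This shift is conditionally independent of $\xi_i$. The expected number of strong blocks with $\xi_i=1$ for which the bound of the lemma fails is at most $m\cdot m^{-1/2-c}\cdot CLm^{-1/2-c/2}\to0$. Hence, with probability tending to one, every strong block with $\xi_i=1$ satisfies

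$$b_{\alpha(i)}=\sqrt n\,\{g_{\alpha(i)}(t^{(1)}u_i)-g_{\alpha(i)}(t^{(2)}u_i)\}+o(1)=u_i'\nabla g_{\alpha(i)}(0)+o(\sqrt L).$$

The last step is Taylor's formula. Gaussian smoothing bounds the second directional derivatives of $g_\alpha$ by $C\|\psi_\alpha\|_\infty$, and $\|\psi_\alpha\|_\infty L/\sqrt n=o(\sqrt L)$.

Let $\mathcal B=\{\alpha(i):i\text{ strong},\ \xi_i=1\}$. Its cardinality is binomial with mean at least $m^{1-\beta}/L$, so $|\mathcal B|\ge m^{1-\beta}/L^2$ with probability tending to one. By (5.10), the conditional expected number of linked pairs of distinct elements of $\mathcal B$ is at most $mL\cdot m^{-1-2c}\to0$. In view of (5.8), Proposition 5.2(b) applies with a slightly smaller $r$. This proves Theorem 3.2. ∎

### 5.4. Proof of Proposition 5.2

Put $S_\alpha=T_\alpha-b_\alpha$. Let $z,z'$ be complex with $|z|^2,|z'|^2\le L/\epsilon^3$. The variable $x_l=zU_{l\alpha}+z'U_{l\alpha'}$ is centered and $|x_l|\le2\epsilon^{11/2}$. Thus $\log\mathsf Ee^{x_l}=\mathsf Ex_l^2/2+O(\epsilon^{11/2}\mathsf E|x_l|^2)$. Summing over $l$ gives

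$$\mathsf Ee^{zS_\alpha+z'S_{\alpha'}}=\exp\big\{(z^2+z'^2)/2+c_{\alpha\alpha'}zz'+O(\epsilon^2L)\big\}, \tag{5.11}$$

where $|c_{\alpha\alpha'}|\le1$, and $c_{\alpha\alpha'}=0$ for unlinked pairs.

*Indices with small means.* Let $\mathcal A_0=\{\alpha:|b_\alpha|\le1\}$ and $\mathcal A_1=\mathcal A\setminus\mathcal A_0$. Define $Q_0$ and $Q_1$ like $Q$, with the inner sum restricted to these sets. On $\mathcal A_0$, (5.11) holds for $T$ in place of $S$.

Since $e^{zx-z^2/2}=\sum_jH_j(x)z^j/\sqrt{j!}$, Cauchy's estimate gives, for $\alpha,\alpha'\in\mathcal A_0$ and $0<R^2\le L/\epsilon^3$,

$$|\mathsf EH_j(T_\alpha)H_j(T_{\alpha'})|\le j!\,R^{-2j}\exp(|c_{\alpha\alpha'}|R^2)\,m^{C\epsilon^2}.$$

Let $k_0\le j\le k_1$. For a linked pair, the choice $R^2=j$ gives the bound $3\sqrt j\,m^{C\epsilon^2}$. For an unlinked pair, the choice $R^2=L/\epsilon^3$ gives $\epsilon^{2j}m^{C\epsilon^2}\le m^{-2+C\epsilon^2}$. Therefore

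$$\mathsf EQ_0\le L^5m^{C\epsilon^2}=o(m^\epsilon). \tag{5.12}$$

Chernoff's bound and (5.11) also give $\mathsf P(\max_\alpha|S_\alpha|>2\sqrt L)\le m^{-1+o(1)}$. This proves (a).

*The number of exceedances.* For (b), choose $0<a<1-\beta$ such that

$$2(1-\beta-a)+(\sqrt r+\sqrt a)^2>1. \tag{5.13}$$

If $r<1-\beta$, take $a=r$ and use $\rho(\beta)\ge\beta-1/2$. If $r\ge1-\beta$, take $a$ close to $1-\beta$. This works because $\sqrt r+\sqrt{1-\beta}>1$, which follows from $r\ge1-\beta$ when $\beta<3/4$ and from $r>\rho(\beta)$ otherwise.

We claim that, for fixed $0<a'<a$ and $\iota>0$, with probability tending to one,

$$\#\{\alpha\in\mathcal B:S_\alpha\ge\sqrt{2a'L}\}\ge m^{1-\beta-a-\iota}. \tag{5.14}$$

Put $t=\sqrt{2aL}$ and $t'=\sqrt{2a'L}$, and let $N$ count the $\alpha\in\mathcal B$ with $S_\alpha\ge t$. By (5.11), $L^{-1}\log\mathsf Ee^{z\sqrt LS_\alpha}\to z^2/2$ for every real $z$, uniformly in $\alpha$. The Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] then gives $\mathsf P(S_\alpha\ge t)=m^{-a+o(1)}$ uniformly.

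For distinct $\alpha,\alpha'\in\mathcal B$, Chernoff's bound gives $\mathsf P(S_\alpha\ge t,S_{\alpha'}\ge t)\le m^{-2a+o(1)}$. Since $\mathsf EN\to\infty$, we get $\mathsf EN^2\le m^{o(1)}(\mathsf EN)^2$. By the Paley–Zygmund inequality,

$$\mathsf P\big(N\ge|\mathcal B|m^{-a-o(1)}\big)\ge m^{-o(1)}. \tag{5.15}$$

To raise this probability to one, consider

$$\Psi=\log\sum_{\alpha\in\mathcal B}\exp\{-2\sqrt L\,(t-S_\alpha)_+\}\ \ge\ \log N.$$

Let $\Psi_l$ be the same quantity with the $l$th summand of every $S_\alpha$ removed. There are probability weights $\pi_\alpha$, independent of $(U_{l\alpha})_\alpha$, such that

$$|\Psi-\Psi_l|\le\log\sum_\alpha\pi_\alpha e^{2\sqrt L|U_{l\alpha}|}\le4\sqrt L\sum_\alpha\pi_\alpha|U_{l\alpha}|\le1.$$

The $l$th Doob martingale difference of $\Psi$ equals that of $\Psi-\Psi_l$. These differences are thus bounded by 2, and their conditional variances sum to at most $16L\sum_l\max_\alpha\mathsf EU_{l\alpha}^2\le32L$. Freedman's (1975) inequality gives

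$$\mathsf P(|\Psi-\mathsf E\Psi|\ge x)\le2\exp\{-x^2/(64L+4x)\}.$$

Comparison with (5.15) shows that $\mathsf E\Psi\ge\log|\mathcal B|-(a+o(1))L$. Hence $e^\Psi\ge|\mathcal B|m^{-a-o(1)}$ with probability tending to one.

The terms of $e^\Psi$ with $S_\alpha<t'$ are negligible. Indeed, since $t'<t<\sqrt{2L}$,

$$\mathsf E\big[e^{-2\sqrt L(t-S_\alpha)};\,S_\alpha<t'\big]\le e^{-2\sqrt L(t-t')}\,\mathsf Ee^{t'(S_\alpha-t')}\le m^{-a-c'}$$

for some $c'>0$, and Markov's inequality applies. Every other term is at most one. This proves (5.14).

*Exceedances force rejection.* By (5.13) and (5.14), there are fixed $\gamma,q>0$ with $2\gamma+q>1$ such that, with probability tending to one, at least $m^\gamma$ indices in $\mathcal A_1$ have $T_\alpha\ge\sqrt{2qL}$. We may suppose that all $|T_\alpha|\le2\sqrt L$, since otherwise the test rejects.

Mehler's formula states that, for $0<\varrho<1$,

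$$\sum_{j\ge0}\varrho^jH_j(x)H_j(x')=\frac1{\sqrt{1-\varrho^2}}\exp\Big\{\frac{\varrho xx'}{1+\varrho}-\frac{\varrho^2(x-x')^2}{2(1-\varrho^2)}\Big\}. \tag{5.16}$$

Fix $\varrho$ with $2\gamma+2q\varrho/(1+\varrho)>1$. At least $m^\gamma/(3\sqrt L)$ of the large $T_\alpha$ lie in one interval of length one. Since the kernel (5.16) is positive, there is $c''>0$ such that

$$\sum_{j\ge0}\varrho^j\Big(\sum_{\alpha\in\mathcal A_1}H_j(T_\alpha)\Big)^2\ge m^{1+c''}. \tag{5.17}$$

For $|x|\le2\sqrt L$ and any fixed $0<\varsigma<1$, (5.16) gives $\sum_j\varsigma^jH_j(x)^2\le(1-\varsigma^2)^{-1/2}m^{4\varsigma}$. Since $k_0=o(L)$ and $\varsigma$ is arbitrary,

$$\sum_{j<k_0}H_j(x)^2\le m^{o(1)}.$$

Since $k_1/L\to\infty$, the choice $\varsigma=\sqrt\varrho$ gives

$$\sum_{j>k_1}\varrho^jH_j(x)^2\le C\varrho^{k_1/2}m^4\to0.$$

The degrees outside $[k_0,k_1]$ therefore contribute at most $|\mathcal A_1|^2m^{o(1)}\le m^{1+o(1)}$ to (5.17), and so $Q_1\ge m^{c''}/2$. Finally, $\sqrt Q\ge\sqrt{Q_1}-\sqrt{Q_0}$, and (5.12) completes the proof. ∎

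### 5.5. Proof of Theorem 2.1(ii)

Let $s_j$ be the $j$th coordinate of $s_\sigma$. By (2.2) and Jensen's inequality, $\mathsf Es_j^4\le3\sigma^{-4}$. Take the dictionary

$$h_{jk}=\max\{-1,\min(1,s_j/k)\},\qquad j\le md,\quad 1\le k\le L,$$

which satisfies (C2). For a unit vector $v$ supported on one block, $g=k\sum_jv_jh_{jk}$ belongs to $\mathcal D_{k\sqrt d}$, and $\mathsf E(v's_\sigma-g)^2\le3d\sigma^{-4}k^{-2}$. For a large fixed $k$, the hypothesis of Theorem 3.2 thus holds with a slightly smaller $r$.

The data already have noise law $F_\sigma$, so we add no noise to them. Since $F$ is known, we replace the training observations by simulated null pairs $(W,y)$. These are independent of $\xi$, so (5.10) is immediate. The rest of Section 5.3 applies unchanged. ∎

### 5.6. Proof of Theorem 3.3

Since $I_{\sigma,B}$ is nonincreasing in $\sigma$, we may assume that $1/\sigma$ is an integer. Then $\Phi^*\ge\Phi_{\sigma,\mathcal D^*}$ for large $m$.

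Let $|B|\le k$, let $s_B$ be the score of $W_B$, and let $v$ be a unit vector supported on a block in $B$. For any $g\in\mathcal D^*_K$ that depends only on $W_B$,

$$J_K(v)\ge2\mathsf{Cov}(v'y,g)-\mathsf{Var}\,g=I_{\sigma,B}(v)-\mathsf{Var}(v's_B-g).$$

By Theorem 3.2, it suffices to make the last variance arbitrarily small with a fixed $K$, uniformly in $m$, $B$ and $v$.

By tightness and the bound $\mathsf E(v's_B)^4\le3\sigma^{-4}$, the $L^2$ norm of $v's_B$ outside a large fixed cube is uniformly small. On this cube, tightness bounds the density of $W_B$ away from zero. Gaussian smoothing bounds its first two derivatives. So $v's_B$ is uniformly bounded and uniformly Lipschitz there. It can be approximated uniformly by a step function with bounded coefficients on a fixed dyadic partition of the cube. Such a function belongs to $\mathcal D^*_K$ for a fixed $K$ and all large $m$. ∎

### 5.7. Proof of Theorem 4.1

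By martingale convergence, $\mathcal I(\sigma)$ is the increasing limit of the Fisher informations in the windows $\{-k,\dots,k\}$. It is therefore nonincreasing in $\sigma$, and continuous outside a countable set. Let $\sigma$ be a continuity point.

If $\mathcal I(\sigma)<\rho(\beta)$, choose $\tau<\sigma$ with $\mathcal I(\tau)<\rho(\beta)$. Then $I_\tau(u_i)\le2\mathcal I(\tau)\log m$ for all $i$, and Theorem 2.1(i) applies.

If $\mathcal I(\sigma)>\rho(\beta)$, choose $\tau>\sigma$ and a finite window whose information at level $\tau$ exceeds $\rho(\beta)$. Apply Theorem 3.3 to the noise law $F_\sigma$, with smoothing level $(\tau^2-\sigma^2)^{1/2}$. Stationarity gives tightness, and all but a bounded number of sites have a full window. ∎
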